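# Approximately Fair Reinforcement Learning Takes $k^{\Theta(n/\log n)}$ Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the cost of fairness in reinforcement learning grows with the number of states when the horizon is long. Our constraint is the approximate-action fairness of Jabbari, Joseph, Kearns, Morgenstern and Roth: an action may not be favored over one whose long-term value is higher by more than an $\eta$ fraction of the range of values. With $n$ states and $k$ actions, the optimal number of rounds needed to reach near-optimality is, up to polynomial factors,
$$(k/\eta)^{\Theta\left(n\,\min\{1,\ \log(1/\eta)/\log n\}\right)}.$$
For any small fixed tolerance this is $k^{\Theta(n/\log n)}$. Fair learning can therefore be simultaneously polynomial in the horizon and subexponential in the number of states, and the saving in the exponent is exactly logarithmic. For exact fairness, our lower bound is superexponential in $n$.

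## 1 Introduction

An algorithm that makes decisions about people affects them while it is still learning. Jabbari et al. [8] accordingly require a reinforcement learner to be fair in every round: it may never give a worse action more probability than a better one, with quality measured by the optimal value $Q^*$. They show that this can cost $\Omega(k^n)$ rounds. They then relax the requirement so that it applies only to actions whose values differ by more than $\alpha$. Under this *approximate-action fairness*, their algorithm Fair-E³ is polynomial in $n$ and exponential in the horizon $H=1/(1-\gamma)$.

That guarantee suits a decision maker with many states and little patience. Consider instead a firm that hires every week, plans over decades, and describes its workforce by a moderate number of states. Here $H$ is much larger than $n$, and the bound for Fair-E³ exceeds the $k^n$ barrier that the relaxation was introduced to avoid. Does the relaxation help such a firm at all? Equivalently, how hard can approximately fair learning be in an MDP with only $n$ states?

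**Our Results** Values lie in $[0,H]$, so we measure the tolerance by $\eta=\alpha/H$. Let
$$\Phi=n\log\frac k\eta\cdot\min\left\{1,\frac{\log(1/\eta)}{\log n}\right\}.$$
Section 3 gives a lower bound.

**Theorem** (Informal statement of Theorem 2). *If $H\ge n/\eta$, every algorithm that is fair with tolerance $\eta\le 1/40$ needs $2^{\Omega(\Phi)}$ rounds to become near-optimal, even if it knows the transition function.*

Section 4 gives a matching algorithm, Clear-E³.

**Theorem** (Informal statement of Theorem 6). *For every horizon, Clear-E³ is fair with tolerance $\eta$. It becomes near-optimal in $2^{O(\Phi)}$ rounds, times a polynomial in the horizon and the remaining parameters.*

For long horizons, the two theorems give the following rates, up to polynomial factors.

| Tolerance | Optimal number of rounds |
|---|---|
| constant $\eta\le1/40$ | $k^{\Theta(n/\log n)}$ |
| $1/n\le\eta\le1/40$ | $(k/\eta)^{\Theta(n\log(1/\eta)/\log n)}$ |
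| $\eta\le 1/n$ | $(k/\eta)^{\Theta(n)}$ |

The logarithm arises as follows. Fairness obstructs a step only if that step gives up an option that might prove valuable. At constant tolerance a given option can be lost only a bounded number of times in expectation, so obstructing $m$ steps takes about $m$ distinguishable options. These options concern unexplored states, and $w$ separate routes to those states can distinguish only $2^{O(w)}$ of them. A trap of depth $m$ thus needs about $\log m$ routes of length $m$, or $m\log m$ states. Our lower bound builds such a trap, and our upper bound shows that no MDP does better.

### 1.1 Related Work

The closest work is [8], which adapts the bandit definition of Joseph et al. [9]. Its bounds are the ones reported for this notion in the surveys [5, 15], and we know of no published improvement. Later work on fair reinforcement learning mostly concerns constraints on groups [3, 4, 16]. Liu and Brunskill [12] study when uniformly random exploration, which is always fair, is efficient.

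The outer loop of our algorithm follows E³ [10] and R-MAX [1]. The idea of planning over nearly optimal actions comes from Fair-E³. That algorithm estimates the values of a state's actions before it treats them unequally. Ours may favor an action long before its value can be estimated, provided that it is nearly optimal whatever the unexplored states are worth. Worst-case regret tests of this kind appear in planning with uncertain rewards [14], and the ability to undo an action is central to safe exploration [13].

We also use Lawler's loop erasure [11], Gilbert's greedy codes [6] and Brier's quadratic score [2]. The exponent $n/\log n$ recalls the pebbling bound of Hopcroft, Paul and Valiant [7], although we use no pebbling result.

### 1.2 Strengths and Limitations of Our Results

We keep the fairness notion and performance measure of [8]. The bounds match jointly in $n$, $k$ and $\eta$, up to absolute constants in the exponent, which we have not optimized. They count rounds of interaction, since these are the decisions that affect people. We do not claim that the planning between rounds is computationally efficient.

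## 2 Preliminaries

An MDP has $n\ge2$ states, $k\ge2$ actions, a transition function $P$ and a discount factor $\gamma<1$. State $s$ yields a random reward in $[0,1]$ with mean $r(s)$. We write $H=1/(1-\gamma)$ and normalize the optimal values as $v^*=V^*/H$ and $q^*=Q^*/H$, so that
$$q^*(s,a)=(1-\gamma)r(s)+\gamma\sum_{s'}P(s'\mid s,a)v^*(s'),\qquad v^*(s)=\max_aq^*(s,a).$$
Logarithms are in base 2. Fix a stationary optimal policy $\pi^*$ and an accuracy $\epsilon\in(0,1)$. As in [8], we make two assumptions.

**Assumption 1** (Unichain). Every stationary policy has a unique stationary distribution. That of $\pi^*$ is denoted $\mu^*$.

**Assumption 2** (Mixing time). The learner is given an integer $T^*$ with the following property. For every start state and every $T\ge T^*$, the average of the laws of the first $T$ states under $\pi^*$ is within $\epsilon$ of $\mu^*$ in $\ell_1$.

**Definition 1** ($\epsilon$-optimality). Let $\rho^*=\mathbb E_{s\sim\mu^*}v^*(s)$. An algorithm achieves *$\epsilon$-optimality in $\mathcal T$ rounds* if, in every such MDP and for every $T\ge\mathcal T$,
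$$\rho^*-\frac1T\,\mathbb E\sum_{t=1}^Tv^*(s_t)\le2\epsilon,$$
where the expectation is over all randomness.

It suffices for this purpose to collect high average reward. The identity in the next lemma is Lemma 2 of [8]. Proofs not given in the text appear in the Appendix.

**Lemma 1.** *We have $\rho^*=\mathbb E_{s\sim\mu^*}r(s)$. Moreover, every algorithm satisfies $\mathbb E\sum_{t\le T}v^*(s_t)\ge\mathbb E\sum_{t\le T}r(s_t)-H$.*

### 2.1 Notions of Fairness

Let $p_t(a)$ be the probability, given the history, that the learner plays $a$ in round $t$.

**Definition 2** (Approximate-action fairness). An algorithm is *$\eta$-fair* with failure probability $\delta$ if, in every MDP, with probability at least $1-\delta$, for all $t,a,a'$ simultaneously,
$$q^*(s_t,a)>q^*(s_t,a')+\eta\ \Longrightarrow\ p_t(a)\ge p_t(a').$$

This is $\alpha$-action fairness with $\alpha=\eta H$. An exactly fair algorithm is $\eta$-fair for every $\eta>0$. Two kinds of round always satisfy the condition: uniform play, and deterministic play of an action $a$ with $v^*(s_t)-q^*(s_t,a)\le\eta$.

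## 3 Lower Bounds

**Theorem 2.** *There are absolute constants $c>0$ and $n_0$ such that the following holds. If $n\ge n_0$, $\eta\le\frac1{40}$, $\delta\le\frac18$, $\epsilon\le\frac1{10}$ and $H\ge n/\eta$, then no $\eta$-fair algorithm achieves $\epsilon$-optimality in $2^{c\Phi}$ rounds. This holds with $T^*=\lceil2H/\epsilon\rceil$, even if $P$ is known.*

In the chain used in [8], moving right is never worse than moving left. This suffices for exact fairness, where a tie forces equal probabilities. Under a tolerance, a tie forces nothing. We need an MDP in which every step to the right could be a serious mistake. To obtain one, we let each position offer a lottery that no later position can approximate.

Set
$$g=\lfloor(40\eta)^{-1/3}\rfloor,\qquad d=\left\lceil\frac{8\log n}{\log(g+1)}\right\rceil,\qquad\mathcal J=[d]\times\{0,1\},$$
and let $m$ be any integer with
$$m\ge40,\qquad4d(m+1)+1\le n,\qquad100mg\le H.\tag{1}$$

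**Lemma 3.** *There are distributions $\nu_1,\dots,\nu_m$ on $\mathcal J$ and vectors $\theta_1,\dots,\theta_m\in[\frac12,1]^{\mathcal J}$ such that $\nu_i\cdot\theta_i\ge\nu_{i'}\cdot\theta_i+1/(8g^2)$ whenever $i<i'$.*

**Definition 3** (Lower Bound Example). The states are triples $(\sigma,j,i)$, consisting of a *side* $\sigma\in\{0,1\}$, a *lane* $j\in\mathcal J$ and a *position* $i\in[m+1]$, together with enough *sinks* to make $n$ states. States at position $m+1$ are *exits*. The start state is a fixed state at position 1.

In each round, with probability $1-\gamma$ the process *resets* to the start state. Otherwise it follows these *base dynamics*:

- Sinks and exits are absorbing.
- At $(\sigma,j,i)$ with $i\le m$, the action $R$ advances to $(\sigma,j,i+1)$ with probability $1/g$ and otherwise stays put.
- At the same state, each of the other $k-1$ actions, called $L$ actions, moves to a sink with probability $\frac12$. Otherwise it moves to $(1-\sigma,j',1)$ with $j'\sim\nu_i$.

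Rewards are deterministic and are zero except at exits. In $M_+$ every exit pays 1. In $M_{\sigma,i}$, for $i\in[m]$, the exits on side $\sigma$ pay 0, and the exit of lane $j$ on the other side pays $\theta_i(j)$.

Two copies of a stationary policy can be coupled at the first reset. Hence the law of $s_t$ is within $2\gamma^{t-1}$ of a unique stationary distribution, and both assumptions hold with $T^*=\lceil2H/\epsilon\rceil$.

**Lemma 4.** *In $M_{\sigma,i}$, at every state $s=(\sigma,j,i)$, every $L$ action satisfies $q^*(s,L)>q^*(s,R)+\eta$.*

The learner cannot tell these $2m+1$ MDPs apart until it reaches an exit. It can therefore risk favoring $R$ at only a fraction of the positions, and each remaining position costs it a factor of
$$\beta=1+(k-1)g.$$

**Lemma 5.** *Suppose (1) holds and $\delta\le\frac18$. For $T=\lfloor\beta^{m/2}/25\rfloor$, every $\eta$-fair algorithm run on $M_+$ satisfies $\rho^*-\frac1T\mathbb E\sum_{t\le T}v^*(s_t)>\frac15$.*

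*Proof of Theorem 2.* Take $m=\lfloor(n-1)/(4d)\rfloor-1$. Since $d\le8\log n+1$, for large $n$ we have $m\ge n/(8d)\ge40$. Also $100mg\le25n/(40\eta)\le H$, so (1) holds.

Next, $(g+1)^9\ge64(g+1)^3>1/\eta$. Thus $d\le1+72\log n/\log(1/\eta)$. Since $\beta\ge\max\{k,g+1\}$, we also get $\log\beta=\Omega(\log(k/\eta))$. So $m\log\beta=\Omega(\Phi)$, and Lemma 5 completes the proof. ∎

## 4 A Fair and Subexponential Learning Algorithm

**Theorem 6.** *For $0<\eta\le\frac12$, $\delta\in(0,\frac12)$ and every $\gamma<1$, Clear-E³ is $\eta$-fair and achieves $\epsilon$-optimality in*
$$\mathcal T=2^{O(\Phi)}\cdot\mathrm{poly}\left(H,T^*,\tfrac1\epsilon,\log\tfrac1\delta\right)$$
*rounds. The implied constant and the polynomial are absolute.*

Our arguments also locate the point at which the number of states replaces the horizon as the limiting factor. They cover a fixed unnormalized tolerance as well.

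**Corollary 7.** *Fix $\epsilon\le\frac1{10}$ and $\delta\le\frac18$. For large $n$ and $H$, up to factors polynomial in $n,k,H,T^*$, the optimal number of rounds is*

1. *$k^{\Theta(\min\{H,\ n/\log n\})}$ for each fixed $\eta\le\frac1{40}$;*
2. *$(kH)^{\Theta(n)}$ for each fixed $\alpha>0$, when $H\ge n^2$.*

*The lower bound in part 2 also applies to exact fairness.*

### 4.1 Informal Description of Clear-E³

Clear-E³ keeps a model of the states it has visited often, and allows the other states to have arbitrary values. An action is *cleared* if it is nearly optimal for every choice of these values. The algorithm only ever plays a cleared action or plays uniformly.

A state is *settled* if the unknown states have little influence on it. At a settled state all optimal actions are cleared, so the algorithm can compete with $\pi^*$. At any other state it tries to reach an unknown state by fair means. Most of our analysis goes into showing that such an attempt succeeds with probability $2^{-O(\Phi)}$.

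### 4.2 Known States in Clear-E³

A *model* consists of a set $K$ of known states, with estimates $\hat r(s)\in[0,1]$ and distributions $\hat P(\cdot\mid s,a)$ for $s\in K$. Let $U$ be the complement of $K$. The model is *$\zeta$-accurate* if $|\hat r(s)-r(s)|\le\zeta$ and $\|\hat P(\cdot\mid s,a)-P(\cdot\mid s,a)\|_1\le\zeta$ for all $s\in K$ and all $a$. Write
$$B_ah(s)=\gamma\sum_{s'}\hat P(s'\mid s,a)h(s').$$

A *completion* is a vector $\theta\in[0,1]^U$. It determines values by $v_\theta=\theta$ on $U$ and, on $K$,
$$q_\theta(s,a)=(1-\gamma)\hat r(s)+B_av_\theta(s),\qquad v_\theta(s)=\max_aq_\theta(s,a).$$
Let $\Delta_\theta(s,a)=v_\theta(s)-q_\theta(s,a)$.

It is convenient to view discounting as stopping. In a *run* of the model, an action $a$ at $s\in K$ *stops* the run with probability $1-\gamma$, with payoff $\hat r(s)$. Otherwise the state moves according to $\hat P$. On reaching $x\in U$ the run *escapes* and ends with payoff $\theta(x)$. Then $v_\theta(s)$ is the best expected payoff from $s$. Let $e(s)$ be the largest probability of escape from $s$ under any policy, with $e=1$ on $U$.

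**Definition 4.** Let $\lambda=\eta/8$. An action $a$ is *cleared* at $s\in K$ if $\Delta_\theta(s,a)\le4\lambda$ for every completion $\theta$. Otherwise it is *contested*. A state $s$ is *settled* if $e(s)\le\lambda$.

Both $v_\theta(s)$ and $q_\theta(s,a)$ are maxima of finitely many affine functions of $\theta$, so finitely many linear programs decide whether an action is cleared.

**Lemma 8.** *Every settled state has a cleared action. If the model is $(\lambda/H)$-accurate, then every cleared action satisfies $v^*(s)-q^*(s,a)\le\eta$, and every truly optimal action at a settled state is cleared.*

### 4.3 Planning in Clear-E³

Let $f(s)$ be the largest probability of escape using only cleared actions and uniform play. Thus $f=1$ on $U$, and on $K$,
$$f(s)=\max\left\{\frac1k\sum_aB_af(s),\ \max_{a\text{ cleared}}B_af(s)\right\}.\tag{2}$$
The *escape policy* attains this maximum on $K$ and plays uniformly on $U$.

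**Lemma 9** (Escape Lemma). *There is an absolute constant $C$ such that, in every model, every unsettled state $s$ satisfies*
$$f(s)\ge\phi:=\max\left\{2^{-C\Phi},\ \tfrac\lambda2\,k^{-\lceil H\ln(2/\lambda)\rceil}\right\}.$$

We can now specify the algorithm. Set
$$\tau=\lceil H\ln(2/\phi)\rceil+1,\qquad\zeta=\min\left\{\frac\lambda H,\frac\phi{4\tau},\frac\epsilon{8T^*}\right\},\qquad\delta'=\min\left\{\delta,\frac\epsilon2\right\}.$$
A state becomes known once each action has been played there $m_0$ times. Each estimate is formed from the first $m_0$ relevant samples and is never revised. By Hoeffding's inequality and a union bound over subsets of states, some $m_0=O(n\zeta^{-2}\log(nk/\delta'))$ makes all models $\zeta$-accurate with probability at least $1-\delta'$.

Clear-E³ proceeds in *phases* and updates its model only between phases. The *score* of a trajectory of $T^*$ rounds is the sum of its mean rewards, except that every round from the first unsettled state onward counts as 1. A phase has the following steps.

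- Compute a $T^*$-round policy that maximizes the expected score in the model, among policies that use cleared actions at settled states.
- Follow it for $T^*$ rounds, or until one of those rounds begins at an unsettled state.
- In the latter case, make a *probe*: follow the escape policy for $\tau$ rounds, and then end the phase.

### 4.4 Analysis of Clear-E³

The Escape Lemma rests on a structural fact. Seen from states where fair escape is very unlikely, all completions resemble a small number of representatives. To state this, set
$$b=\frac k\lambda,\qquad u=\lceil\log n\rceil,\qquad\Lambda=b^{2u},\qquad L=\left\lceil\frac{80n\log(1/\lambda)}{u\log n}\right\rceil.$$
The *level* of a state $s$ is $\ell(s)=\lfloor\log_\Lambda(1/f(s))\rfloor$, which is infinite if $f(s)=0$.

**Lemma 10** (Covering Lemma). *Suppose $n$ exceeds an absolute constant and $\lambda\ge n^{-1/10}$. Every model has a set $\Theta$ of at most $n^{1/10}$ completions with the following property. For every completion $\theta$, some $\theta'\in\Theta$ satisfies $|v_\theta(s)-v_{\theta'}(s)|\le\lambda$ at all states of level greater than $L$.*

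A single completion can object to only $O(1/\lambda)$ steps of a run, in expectation. So Lemma 10 implies that few steps are contested above level $L+1$, and hence that an unsettled state cannot lie much deeper than that level. Since $\Lambda^L=2^{O(\Phi)}$, this gives the Escape Lemma. Both lemmas are proved in Appendix A.3.

*Proof of Theorem 6.* We treat performance first and then fairness. We may assume $\rho^*\ge\epsilon$, since otherwise every algorithm is $\epsilon$-optimal. Call a phase *accurate* if its model is $\zeta$-accurate. This is determined when the phase begins.

*Number of probes.* Consider a probe in an accurate phase. By Lemma 9, a run of the escape policy escapes within $\tau-1$ steps with probability at least $\phi-\gamma^{\tau-1}\ge\phi/2$. Removing the stopping can only raise this probability, and replacing $\hat P$ by $P$ changes it by at most $\tau\zeta\le\phi/4$.

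At the first unknown state it reaches, the probe plays uniformly. With probability at least $1/k$ it then obtains one of the first $m_0$ samples of some state-action pair. There are only $nkm_0$ such samples, so the expected number of probes in accurate phases is at most $4nk^2m_0/\phi$.

*Reward.* In an accurate phase, $\pi^*$ is among the policies considered, by Lemma 8. Its true expected score is at least its expected reward, which is at least $T^*(\rho^*-\epsilon/2)$ by Assumption 2 and Lemma 1. For any policy, the true and modeled expected scores differ by at most $T^*\zeta+(T^*)^2\zeta\le\epsilon T^*/4$. The chosen policy therefore has true expected score at least $T^*(\rho^*-\epsilon)$.

The sum of $\rho^*-\epsilon-r(s_t)$ over a phase is at most
$$T^*(\rho^*-\epsilon)-\text{score}+(T^*+\tau)\,\mathbf 1[\text{the phase has a probe}].$$
Take expectations and sum over the accurate phases that begin by round $T$. Cutting off the last phase at round $T$ costs at most $T^*+\tau$, and inaccurate phases contribute at most $\delta'T$. With Lemma 1, we obtain
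$$\rho^*-\frac1T\mathbb E\sum_{t\le T}v^*(s_t)\le\frac{3\epsilon}2+\frac{H+(T^*+\tau)(1+4nk^2m_0/\phi)}T.\tag{3}$$
The right side is at most $2\epsilon$ once $T$ exceeds a polynomial in $n,k,H,T^*,1/\epsilon,1/\eta,\log(1/\delta)$ and $1/\phi$. Each of $n$, $k$, $1/\eta$ and $1/\phi$ is $2^{O(\Phi)}$, which gives the stated bound.

*Fairness.* In each round the algorithm plays uniformly or plays a cleared action. With probability at least $1-\delta$ all models are accurate, and then every round is $\eta$-fair by Lemma 8. ∎

## 5 Discussion and Future Work

A constant tolerance improves the exponent of fair learning from order $n$ to order $n/\log n$, and no further. The improvement disappears once the tolerance is polynomially small in $n$.

Several questions remain. Our lower bound assumes $\eta\le1/40$, and we have not determined the cost as $\eta$ approaches 1. It also relies on random transitions to make logarithmically many lanes carry polynomially many options, so deterministic MDPs may have a smaller exponent. Finally, it would be useful to implement Clear-E³ with total computation comparable to its number of rounds.

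## References

[1] R. Brafman and M. Tennenholtz. R-MAX: A general polynomial time algorithm for near-optimal reinforcement learning. *JMLR* 3, 2002.

[2] G. Brier. Verification of forecasts expressed in terms of probability. *Monthly Weather Review* 78, 1950.

[3] Z. Deng, H. Sun, Z. S. Wu, L. Zhang and D. Parkes. Reinforcement learning with stepwise fairness constraints. arXiv:2211.03994.

[4] E. Eaton, M. Hussing, M. Kearns, A. Roth, S. Sengupta and J. Sorrell. Intersectional fairness in reinforcement learning with large state and constraint spaces. arXiv:2502.11828.

[5] P. Gajane, A. Saxena, M. Tavakol, G. Fletcher and M. Pechenizkiy. Survey on fair reinforcement learning: Theory and practice. arXiv:2205.10032.

[6] E. Gilbert. A comparison of signalling alphabets. *Bell System Technical Journal* 31, 1952.

[7] J. Hopcroft, W. Paul and L. Valiant. On time versus space. *JACM* 24, 1977.

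[8] S. Jabbari, M. Joseph, M. Kearns, J. Morgenstern and A. Roth. Fairness in reinforcement learning. *ICML*, 2017. arXiv:1611.03071.

[9] M. Joseph, M. Kearns, J. Morgenstern and A. Roth. Fairness in learning: Classic and contextual bandits. *NIPS*, 2016.

[10] M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning* 49, 2002.

[11] G. Lawler. A self-avoiding random walk. *Duke Mathematical Journal* 47, 1980.

[12] Y. Liu and E. Brunskill. When simple exploration is sample efficient. arXiv:1805.09045.

[13] T. Moldovan and P. Abbeel. Safe exploration in Markov decision processes. *ICML*, 2012.

[14] K. Regan and C. Boutilier. Regret-based reward elicitation for Markov decision processes. *UAI*, 2009.

[15] A. Reuel and D. Ma. Fairness in reinforcement learning: A survey. arXiv:2405.06909.

[16] M. Wen, O. Bastani and U. Topcu. Algorithms for fairness in sequential decision making. *AISTATS*, 2021.

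## A Omitted Proofs

### A.1 Omitted Proofs for Section 2

*Proof of Lemma 1.* Averaging the Bellman equation of $\pi^*$ over $\mu^*$ gives $\rho^*=(1-\gamma)\mathbb E_{\mu^*}r+\gamma\rho^*$, which is the identity. For any algorithm,
$$(1-\gamma)\mathbb Er(s_t)\le\mathbb Ev^*(s_t)-\gamma\mathbb Ev^*(s_{t+1}).$$
Summed over $t\le T$, the right side is at most $1+(1-\gamma)\mathbb E\sum_{t\le T}v^*(s_t)$. Multiply by $H$. ∎

### A.2 Omitted Proofs for Section 3

*Proof of Lemma 3.* In $\{0,\frac1g,\dots,1\}^d$, a Hamming ball of radius $d/4$ has at most
$$\sum_{j\le d/4}\binom djg^j\le(1.76\,g^{1/4})^d\le(g+1)^{7d/8}$$
points. The first inequality is the entropy bound on binomial sums. The second uses $g+1\ge2\sqrt g$ and $2^{7/8}>1.83$. Greedy selection therefore gives at least $(g+1)^{d/8}\ge n$ points, any two of which differ in more than $d/4$ coordinates.

Take $m$ of them, $x^1,\dots,x^m$, ordered so that $\psi_i=\sum_lx^i_l(1-x^i_l)$ is nondecreasing. Define
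$$\nu_i(l,1)=\frac{x^i_l}d,\qquad\nu_i(l,0)=\frac{1-x^i_l}d,\qquad\theta_i(l,\omega)=1-\frac{(\omega-x^i_l)^2}2.$$
Then
$$\nu_{i'}\cdot\theta_i=1-\frac{\|x^i-x^{i'}\|_2^2+\psi_{i'}}{2d}.$$
For $i<i'$ we have $\psi_{i'}\ge\psi_i$ and $\|x^i-x^{i'}\|_2^2\ge d/(4g^2)$, which proves the claim. ∎

For the next two proofs, we first remove the resets. Write $P^0_aw(s)$ for the expected next value of $w$ under the base dynamics, and let $w$ solve
$$w=(1-\gamma^2)r+\gamma^2\max_aP^0_aw.$$
Thus $w$ is the normalized optimal value of the base dynamics at discount $\gamma^2$. Substitution in the Bellman equation shows that, with $s_1$ the start state,
$$v^*(s)=\frac{w(s)+\gamma w(s_1)}{1+\gamma},\qquad q^*(s,a)-q^*(s,a')=\frac{\gamma^2}{1+\gamma}\left(P^0_aw-P^0_{a'}w\right)(s).\tag{4}$$
Let $X$ be the time needed to cross a whole lane by playing $R$ in the base dynamics, and let $\kappa=\mathbb E\gamma^{2X}$. Since $\mathbb EX=mg$, condition (1) gives $\kappa\ge1-2mg/H\ge0.98$. It also gives $\gamma^2\ge0.98$.

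*Proof of Lemma 4.* From side $\sigma$, reward can be reached in the base dynamics only through an $L$ action. So $w\le\frac12$ on that side, and an $L$ action in a lane on side $1-\sigma$ is worth at most $\frac14$. On side $1-\sigma$, playing $R$ up to the exit is worth at least $\kappa/2>\frac14$. Hence $R$ is optimal throughout those lanes, and $w(1-\sigma,j,1)=\kappa\theta_i(j)$.

At position $i'\le m$ on side $\sigma$, we therefore have $P^0_Lw=A_{i'}:=\frac\kappa2\,\nu_{i'}\cdot\theta_i$. The value of $w$ there is at most $\max_{i''\ge i'}A_{i''}$. By Lemma 3,
$$w(\sigma,j,i)\le A_i,\qquad w(\sigma,j,i+1)\le A_i-\frac\kappa{16g^2}.$$
The second bound also holds when $i=m$, because the exit has value 0 and $A_i\ge\kappa/4$. Since $R$ advances with probability $1/g$, we get $P^0_Rw(s)\le A_i-\kappa/(16g^3)$. By (4),
$$q^*(s,L)-q^*(s,R)\ge\frac{0.98^2}{32g^3}>\frac1{40g^3}\ge\eta.\qquad∎$$

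*Proof of Lemma 5.* Call a round *eager* if $p_t(R)>1/k$. In an eager round, some $L$ action has smaller probability than $R$. *Mark* the pair $(\sigma,i)$, where $i\le m$, if an eager round occurs on side $\sigma$ at position $i$ before the first arrival at an exit.

The history before that arrival has the same law in $M_+$ and in $M_{\sigma,i}$. By Lemma 4, each pair is marked with probability at most $\delta$. There are $2m$ pairs, so more than $m/2$ are marked with probability at most $4\delta\le\frac12$.

A *traversal* begins when the learner is placed at position 1 by the start, a reset or an $L$ action. It ends at the next reset, $L$ action or arrival at an exit. For a given traversal, let $Y=\beta^a$, where $a$ counts its advances so far in rounds that are not eager. Set $Y=0$ if the traversal ends without reaching the exit. An eager round cannot increase $Y$. Any other round multiplies it, in expectation, by at most
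$$\frac1k\left(\frac\beta g+1-\frac1g\right)=1.$$
So $Y$ is a nonnegative supermartingale, and it reaches $\beta^{m/2}$ with probability at most $\beta^{-m/2}$.

If at most $m/2$ pairs are marked, the first traversal to reach an exit must have $Y\ge\beta^{m/2}$. At most $T$ traversals begin in $T$ rounds. An exit is therefore reached by round $T$ with probability at most $\frac12+T\beta^{-m/2}\le0.54$.

Next we bound the time spent inside lanes. Let $S$ be the number of traversals begun by round $T$. Each traversal contains at most one $L$ action, which leads to another lane with probability at most $\frac12$. Counting the start and the resets as well gives $\mathbb ES\le1+T/H+\mathbb ES/2$.

In each round, a traversal advances or ends with probability at least $1/g$, so its conditional expected length is at most $mg$. The expected number of rounds at positions $1,\dots,m$ is thus at most
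$$2mg(1+T/H)\le0.04T.$$
Here we used $H\ge100mg$ and $T\ge100mg$. The latter holds because $\beta^{m/2}\ge2^{m/2-1}(g+1)$ and $m\ge40$.

Since $w$ vanishes at sinks and is at most 1 elsewhere, $\frac1T\mathbb E\sum_{t\le T}w(s_t)\le0.58$. On the other hand, in $M_+$ every state other than a sink has $w\ge\kappa$, while an $L$ action in a lane is worth at most $\frac12$. So $\pi^*$ always plays $R$ in the lanes, $\mu^*$ puts no mass on sinks, and $\mathbb E_{\mu^*}w\ge0.98$. By (4), the shortfall is at least $0.4/(1+\gamma)>\frac15$. ∎

### A.3 Omitted Proofs for Section 4

*Proof of Lemma 8.* Payoffs under two completions differ only when the run escapes, so $|v_\theta-v_{\theta'}|\le e$. It follows that $|q_\theta(s,a)-q_{\theta'}(s,a)|\le B_ae(s)\le e(s)$. At a settled state, $\Delta_\theta(s,a)$ therefore varies by at most $2\lambda$ as $\theta$ varies. In particular, an action that is optimal there for one completion is cleared.

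Now suppose the model is $(\lambda/H)$-accurate, and let $\theta^*$ be the restriction of $v^*$ to $U$. The error $E=\max_{s\in K,a}|q_{\theta^*}(s,a)-q^*(s,a)|$ satisfies $E\le\lambda/H+\gamma E$, so $E\le\lambda$. Hence $\Delta_{\theta^*}(s,a)$ is within $2\lambda$ of the true gap $v^*(s)-q^*(s,a)$.

A cleared action thus has true gap at most $6\lambda\le\eta$. A truly optimal action at a settled state has $\Delta_\theta\le2\lambda+2\lambda$ for every $\theta$, so it is cleared. ∎

The proofs of Lemmas 9 and 10 take place within one fixed model. They use two supermartingales, both valid under any policy. Runs end almost surely and both processes are bounded, so optional stopping applies.

**(V)** Let $Z^\theta_t$ equal $v_\theta(s_t)$ during a run, and equal the payoff once the run has ended. This process lies in $[0,1]$, and its conditional expected decrease in a step is $\Delta_\theta(s_t,a_t)$. So it is a supermartingale, it is a martingale under an optimal policy for $\theta$, and $\mathbb E\sum_t\Delta_\theta(s_t,a_t)\le1$.

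**(F)** By (2), $B_af(s)\le f(s)$ if $a$ is cleared at $s$, and $B_af(s)\le kf(s)$ always. Let $J_t$ count the contested actions played before time $t$. Then $f(s_t)k^{-J_t}$, set to 0 if the run stops and held constant after it escapes, is a supermartingale.

We first show that a run must pass through many distinct states in order to descend a level. Fix a deterministic stationary policy $\pi$ and a start state $s\in K$. Let $K_\pi$ be the set of states at which the action of $\pi$ is contested. The *record* of a run lists its start state and then all its later visits to $K_\pi\cup U$.

The *trace* $x_0,x_1,\dots$ of an escaping run is its record with loops erased. That is, $x_0=s$, and $x_{i+1}$ is the entry that follows the last occurrence of $x_i$ in the record. We assign to $x_i$ the time of that last occurrence. The states of a trace are distinct, their times increase, and the last one lies in $U$. A trace is *fast* if $f(x_{i+j})\ge\Lambda f(x_i)$ for some $i$ and some $1\le j\le u$.

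**Lemma 11.** *(a) Every state satisfies $e(s)\le2b^nf(s)$. (b) For every $\pi$ and $s$, the probability of escaping with a fast trace is at most $2n^{-3}$.*

*Proof.* The record is a Markov chain with a substochastic kernel $W$, whose rows on $U$ are zero. Between two entries of the record, only the first action can be contested. So (F) gives $Wf\le kf$.

Suppose that a run from $x\in K_\pi$ returns to $x$ with probability $p$. Following $\pi$ until the return and playing optimally afterward shows that $q_\theta(x,\pi(x))\ge p\,v_\theta(x)$ for every $\theta$. Thus $\Delta_\theta(x,\pi(x))\le1-p$ for every $\theta$. Since $\pi(x)$ is contested, $1-p>4\lambda$.

A start state outside $K_\pi$ appears in the record only once. Hence, from any point onward, every state appears in the record at most $1/\lambda$ times in expectation. The conditional probability that a given transition $x\to y$ is still to occur is therefore at most $W(x,y)/\lambda$. By the strong Markov property, the transitions $y_0\to y_1,\dots,y_{j-1}\to y_j$ occur in this order, not necessarily consecutively, with probability at most $\lambda^{-j}\prod_iW(y_i,y_{i+1})$.

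The transitions of a trace do occur in order in the record. So for $x\in K$ and $A>0$,
$$\Pr\left[\text{the run escapes, and }x_i=x,\ f(x_{i+j})\ge A\text{ for some }i\right]\le\frac{W^jf(x)}{\lambda^jA}\le\frac{b^jf(x)}A.\tag{5}$$

Part (a) is trivial on $U$. For $s\in K$, let $\pi$ attain $e(s)$, take $x=s$ and $A=1$, and sum (5) over $j\le n$.

By (a), almost surely every state on a trace has $f>0$. For (b), take $A=\Lambda f(x)$ and sum (5) over these states $x$ and over $j\le u$. The total is at most $2nb^u/\Lambda=2nb^{-u}$, which is at most $2n^{-3}$ because $b\ge16$. ∎

*Proof of Lemma 10.* Call two completions *separated* if their values differ by more than $\lambda$ at some state of level greater than $L$. It suffices to rule out $N=\lceil n^{1/10}\rceil$ pairwise separated completions, since a maximal pairwise separated family then serves as $\Theta$.

Suppose there are $N$ such completions, with value functions $v_1,\dots,v_N$ and processes $Z^1,\dots,Z^N$ as in (V). We will find a set of states that distinguishes all of them and is too small to do so.

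*Step 1: a run for each pair.* Fix a pair, and label it $i,j$ so that $v_i(s)-v_j(s)>\lambda$ at some state $s$ of level greater than $L$. From $s$, follow a deterministic stationary policy that is optimal for completion $i$.

By (V), $Z^i-Z^j$ is a submartingale bounded by 1. Stopping it when it first falls to $\lambda/2$ or below shows that, with probability greater than $\lambda/2$, it never does so. On that event the run escapes, because a stopped run has the same payoff under both completions.

For each $l\in[N]$, sound an *alarm* whenever $Z^l$ differs by more than $\lambda/16$ from its value at its previous alarm, or at the start if there has been none. The process $1-Z^l$ is a nonnegative submartingale. If $X$ and $X'$ are its values at two ordered stopping times, then
$$\mathbb E[X'^2-X^2]=\mathbb E(X'-X)^2+2\,\mathbb E[X(X'-X)]\ge\mathbb E(X'-X)^2.$$
Sum this over successive alarm times, capped at the end of the run. It follows that each $l$ has at most $256/\lambda^2$ alarms in expectation. So the total number of alarms exceeds $1024N/\lambda^3$ with probability at most $\lambda/4$.

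By Lemma 11, the run escapes with a fast trace with probability at most $2n^{-3}\le\lambda/4$. We can therefore fix, for this pair, an escaping run such that

- $v_i-v_j>\lambda/2$ at all of its states;
- it has at most $1024N/\lambda^3$ alarms;
- its trace is not fast.

*Step 2: a block at each level.* Fix one of these runs and a level $h\in[L]$. Let $x_{t'}$ be the first state of its trace with level below $h$. Let $x_t$ be the last earlier state with level above $h$. Both exist, because the trace starts above level $L$ and ends at level 0.

We have $f(x_{t'})>\Lambda^{-h}\ge\Lambda f(x_t)$. Since the trace is not fast, $t'-t>u$. The states strictly between $x_t$ and $x_{t'}$ therefore form a *block* of at least $u$ distinct states, all of level $h$.

The blocks of one run at different levels occupy disjoint intervals of time. Call a block *quiet* if no alarm sounds during its interval. On a quiet block, each of $v_1,\dots,v_N$ varies by at most $\lambda/8$.

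*Step 3: a small level that is quiet for every pair.* The number of levels at which some pair's block is not quiet is at most
$$\binom N2\frac{1024N}{\lambda^3}=O(n^{3/5}).$$
For large $n$ this is less than $L/2$, since $L\ge n/(u\log n)$. At least $L/2$ levels remain, and one of them contains at most $2n/L$ states.

Among the $\binom N2$ blocks at that level, choose a maximal pairwise disjoint family. It has at most $2n/(Lu)$ members. Form a set $S_0$ by taking one state from each member.

*Step 4: counting.* The block of any pair $i,j$ shares a state $x$ with some member of the family. Let $z\in S_0$ be the state taken from that member. That member is quiet, so
$$v_i(z)-v_j(z)\ge v_i(x)-v_j(x)-\frac\lambda4>\frac\lambda4.$$
The $N$ vectors $\left(\lfloor4v_i(z)/\lambda\rfloor\right)_{z\in S_0}$ are therefore distinct. Using $\lambda\le1/16$ and the definition of $L$,
$$N\le\left(1+\frac4\lambda\right)^{2n/(Lu)}\le\lambda^{-4n/(Lu)}\le n^{1/20}.$$
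This contradicts $N\ge n^{1/10}$. ∎

*Proof of Lemma 9.* The claim is trivial on $U$. Let $s\in K$ have $e(s)>\lambda$, and follow a policy that attains $e(s)$. With probability at least $\lambda/2$, the run escapes within $\lceil H\ln(2/\lambda)\rceil$ steps. So (F) shows that $f(s)$ is at least the second term in the definition of $\phi$.

It remains to show that $\log(1/f(s))=O(\Phi)$. Since $\eta\le\frac12$, we have $\log(1/\lambda)\le4\log(1/\eta)$. If $n$ is bounded or $\lambda<n^{-1/10}$, then $\Phi=\Omega(n\log b)$, and Lemma 11(a) suffices.

Otherwise, take $\Theta$ from Lemma 10, and let $D$ be the set of states of level greater than $L+1$. Every state outside $D$ has $f>\Lambda^{-L-2}$.

A state $x\in D$ has $f(x)\le\Lambda^{-L-2}$, while states of level at most $L$ have $f>\Lambda^{-L-1}$. For every action $a$, therefore,
$$B_a\mathbf 1_{\{\ell\le L\}}(x)\le\Lambda^{L+1}B_af(x)\le\frac k\Lambda\le\lambda.$$
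Let $\theta'\in\Theta$ approximate $\theta$ as in Lemma 10. Their values at $x$ differ by at most $\lambda$. By the last display, their action values at $x$ differ by at most $2\lambda$. Hence $|\Delta_\theta(x,a)-\Delta_{\theta'}(x,a)|\le3\lambda$. Every contested action at a state of $D$ thus has $\Delta_{\theta'}>\lambda$ for some $\theta'\in\Theta$.

Let $J$ be the number of contested actions played before the run is first outside $D$ or ends. Summing (V) over $\Theta$ gives $\mathbb EJ\le|\Theta|/\lambda$. So, except with probability $\lambda/2$,
$$J\le2|\Theta|/\lambda^2\le2n^{3/10}.$$
The run reaches a state outside $D$ with probability at least $e(s)>\lambda$. With probability at least $\lambda/2$, it does so with $J\le2n^{3/10}$. Stopping (F) at that moment yields
$$f(s)\ge\frac\lambda2\,k^{-2n^{3/10}}\Lambda^{-L-2}.$$
Consequently,
$$\log\frac1{f(s)}\le\log\frac2\lambda+2n^{3/10}\log k+2u(L+2)\log b=O\left(\frac{n\log(1/\lambda)}{\log n}\log\frac k\lambda\right)=O(\Phi).\qquad∎$$

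*Proof of Corollary 7.* For part 1, fix $\eta$. Lemma 9 gives $1/\phi=k^{O(\min\{H,\,n/\log n\})}$, so (3) gives the upper bound. For the lower bound, apply Lemma 5 with
$$m=\min\left\{\left\lfloor\frac{n-1}{4d}\right\rfloor-1,\ \left\lfloor\frac H{100g}\right\rfloor\right\}.$$
Here $g$ is constant, $d=O(\log n)$ and $\beta\ge k$.

For part 2, the upper bound is Theorem 6 with $\eta=\alpha/H$. For the lower bound, let $n\ge\max\{\alpha,40,n_0\}$. Every $\alpha$-action fair or exactly fair algorithm is then $\eta$-fair for $\eta=n/H\le1/n$. Theorem 2 applies with $\Phi=n\log(kH/n)\ge\frac n2\log(kH)$. ∎
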